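\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}

\title{\bf An Effective Projector for the Total Uncertainty\\ of Sketched Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching makes a tall regression problem cheaper to solve and its solution less certain. Chi and Ipsen expressed the total expectation and variance of the sketched solution through the moments of two random projectors, which they left unevaluated. We ask: What are these moments for a given design and a given sketching scheme?

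We answer this question for sketching matrices with $r$ independent and identically distributed rows and for fixed designs with $p$ variables. The total variance equals that of a deterministic oblique projector plus the solution of a linear matrix equation, up to a remainder that we bound in the Loewner order. If a fourth-moment oversampling condition holds and the sketched rows have kurtosis $\kappa\le c\,r/\log^6r$, then the normalized remainder is $O(\sqrt{\kappa/r})$. This allows $r/p$ to be any constant above one, and quadratic forms in the sketched rows need not concentrate. The formula is conditional on a quantitative form of rank preservation, which we show to be both highly probable and necessary.
\end{abstract}

\section{Introduction}

A sketched regression estimate is random for two reasons: the response is noisy, and the sketch is drawn at random. Chi and Ipsen \cite{CI} accounted for both at once. Their theorem on total uncertainty writes the bias and variance of the estimate, for every sketching scheme, in terms of an oblique projector $P$ and a bias projector $P_0$. The theorem is exact, but its terms are expectations of pseudoinverses of the whole sketched matrix, so it does not say how large they are. We ask: What is the total uncertainty for a given design and a given sketching scheme?

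We evaluate all the terms when the rows of the sketching matrix are independent and identically distributed. The answer depends only on the law of one row. This law determines a deterministic \emph{effective projector} $\bar P$ and a \emph{fluctuation matrix} $C$, and Theorem~\ref{t_main} gives finite-sample bounds for the approximations
\[
\E[P_0]\approx I,\qquad \E[P]\approx\bar P,\qquad \E[PP^T]\approx\bar P\bar P^T+XCX^T .
\]
The last two expectations are conditioned on an explicit event of high probability. One statement covers sampling with replacement, dense projections, sparse projections and tensor-product sketches. Its hypotheses concern only moments of the sketched rows, and each of these four families has members that meet them for every design.

\subsection{Related work}

Exact formulas are known for Gaussian and random orthonormal sketches, and the latter are minimax optimal among oblivious sketches; see Epperly and Webber \cite{EW}. Dobriban and Liu \cite{DL} found limiting efficiencies for several sketches as $n$, $p$ and $r$ grow in proportion. Their results for sampling assume a random design. Finite-sample results for sub-Gaussian and leverage score sparsified sketches appear in \cite{DLDM,Der}, and rest on concentration of quadratic forms in the sketched rows.

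For sampling from a fixed design, Ma, Mahoney and Yu \cite{MMY} derived a first-order expansion with an unevaluated remainder. The work closest to ours is that of Niu, Liao, Ling and Mahoney \cite{NLLM} and Niu, Garg, Derezi\'nski and Liao \cite{NGDL}. The former approximate the expected inverse Gram matrix by means of equation \eqref{e_fix} below, specialized to sampling. The latter determine the leading term of the mean squared Frobenius error of a debiased sampling projector. Both need $r$ to be at least of order $p\log p$. Section~\ref{s_risk} makes a direct comparison.

Our analysis requires a lower bound on the smallest singular value of the sketched matrix. Oliveira \cite{Oli} gives one when $r$ is at least of order $\kappa p$, and \cite{CDDR,Tr25} give others that apply to sparse sketches. Our bound allows $\kappa$ to be nearly as large as $r$ while $r/p$ stays bounded. Its proof draws on the barrier method \cite{BSS,SV} and on the idea of following a resolvent along a characteristic \cite{vSW}. The moment calculations use the leave-one-out method \cite{SB}, as do \cite{DLDM,NLLM,NGDL}.

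\subsection{Overview}

Section~\ref{s_setup} states the theorem of Chi and Ipsen and describes the sketches. Section~\ref{s_eff} constructs $\bar P$ and $C$. Section~\ref{s_unc} treats rank preservation, then the moments of the projector, and then the total uncertainty. Sections~\ref{s_risk} and~\ref{s_diag} give consequences for predictive risk and for diagnostics.

\section{Sketched Linear Regression}\label{s_setup}

We fix notation, recall the exact expressions, and introduce three parameters of a sketching scheme.

\subsection{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean vector or operator norm, and $\preceq$ is the Loewner order. We use three standard inequalities.
\begin{enumerate}
\item \emph{Matrix Freedman} \cite[Theorem 1.2]{Tr11}. Let $Y_m$ be a martingale of symmetric $p\times p$ matrices with $Y_0=0$. Suppose that, almost surely, every increment is $\preceq RI$ and the conditional second moments of the increments sum to a matrix $\preceq vI$. Then
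$\Pr[\max_m\lambda_{\max}(Y_m)\ge u]\le p\exp(-u^2/(2v+2Ru/3))$.
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{Tr12}. Let $A$ be a sum of independent positive semi-definite $p\times p$ matrices of norm at most $R$, and let $\mu=\lambda_{\min}(\E A)$. Then $\Pr[\lambda_{\min}(A)\le\mu/2]\le pe^{-\mu/(8R)}$.
\item \emph{Efron--Stein} \cite[Theorem 3.1]{BLM}. If $f$ is a square-integrable function of independent variables and $f^{(i)}$ does not depend on the $i$th one, then $\Var f\le\sum_i\E(f-f^{(i)})^2$.
\end{enumerate}

\subsection{The sketched problem and its total uncertainty}

Let $X\in\R^{n\times p}$ have rank $p$, and let $y=X\beta_0+\xi$ with $\E\xi=0$ and $\Var\xi=\sigma^2I$. The sketching matrix $S\in\R^{r\times n}$ is independent of $\xi$. The exact and sketched solutions are $\hat\beta=X^\dagger y$ and $\tilde\beta=(SX)^\dagger Sy$, and the relevant projectors are
\[
P_x=XX^\dagger,\qquad P=X(SX)^\dagger S,\qquad P_0=(SX)^\dagger SX .
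\]

\begin{theorem}[Total uncertainty, {\cite[Section 4.3]{CI}}]\label{t_ci}
The sketched solution satisfies $\E[\tilde\beta]=\E[P_0]\beta_0$ and
\[
\Var[\tilde\beta]=\Var[\hat\beta]+\sigma^2X^\dagger\left(\E[PP^T]-P_x\right)(X^\dagger)^T+\Var[P_0\beta_0].
\]
\end{theorem}

\subsection{Sketches with independent rows}\label{s_ex}

From now on the rows $s_1^T,\dots,s_r^T$ of $S$ are independent copies of $s^T$, where $\E\|s\|^4<\infty$. The law of $s$ may depend on $X$. We assume that $W\equiv X^T\E[S^TS]X$ is nonsingular. The standardized sketched row $x\equiv\sqrt r\,W^{-1/2}X^Ts$ satisfies $\E[xx^T]=I$. Define
\[
\kappa\equiv\max_{\|b\|=1}\E(b^Tx)^4,\qquad
\theta\equiv\frac1r\lambda_{\max}\left(\E[\|x\|^2xx^T]\right),\qquad
h\equiv\frac1r\operatorname{ess\,sup}\|x\|^2 .
\]
Thus $\kappa$ is a kurtosis, while $\theta$ and $h$ are an average and a worst-case version of $p/r$. We allow $h=\infty$. One always has $\kappa/r\le\theta\le h$, and $\theta\le\kappa p/r$ by Cauchy--Schwarz. Let $\ell_i=(P_x)_{ii}$ be the leverage scores. Expanding fourth moments gives the following bounds for every design.
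\begin{enumerate}
\item \emph{Sampling with replacement.} If $s$ is the $i$th coordinate vector divided by $\sqrt{r\pi_i}$, with probability $\pi_i$, then $h=\max_i\ell_i/(r\pi_i)$. Moreover, $\kappa$ is the maximum of $\sum_iv_i^4/\pi_i$ over unit vectors $v\in\range(X)$.
\item \emph{Independent entries.} If $\sqrt r\,s$ has independent centered entries with variance one and fourth moment $m_4$, then $\kappa\le\max\{3,m_4\}$ and $r\theta\le p+\max\{2,m_4-1\}$.
\item \emph{Sparse projections.} If $s$ is $k^{-1/2}$ times a sum of $k$ independent, randomly signed sampling rows with $\pi_i=\ell_i/p$, then $\kappa\le3+p/k$ and $r\theta\le p+2$.
\item \emph{Tensor products.} If $\sqrt r\,s$ is a Kronecker product of $k$ independent standard Gaussian vectors, then $\kappa\le3^k$ and $r\theta\le3^kp$.
\end{enumerate}
In the last example $x$ can be a Gaussian vector multiplied by a Gaussian scalar, so that not even $\|x\|^2$ concentrates.

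\section{An Effective Projector}\label{s_eff}

Write $\av{f}\equiv r\,\E f(s)$, where the expectation is over a fresh row $s$ and everything else is held fixed. Consider the following equation for a positive definite $M\in\R^{p\times p}$:
\begin{equation}\label{e_fix}
M^{-1}=X^TDX,\qquad D\equiv\av{w\,ss^T},\qquad w\equiv\frac1{1+s^TXMX^Ts}.
\end{equation}
Up to scale, this is the equation for the multivariate $t$ scatter matrix of $X^Ts$ with $r-p$ degrees of freedom \cite{KT}. The weight $w$ is random, and we never replace it by a constant. Given a solution, set
\[
U\equiv XM^{1/2},\qquad z\equiv U^Ts,\qquad t\equiv\|z\|^2,\qquad q\equiv\sqrt w\,z ,
\]
and $z_i\equiv U^Ts_i$. Then $w=1/(1+t)$ and $\av{wzz^T}=I$. For $\mu\ge0$ we have
\begin{equation}\label{e_mu}
\frac{\mu}{1+\mu t}=w+(\mu-1)\frac{w}{1+\mu t}.
\end{equation}

\begin{lemma}[Existence and uniqueness]\label{l_exist}
Equation \eqref{e_fix} has at most one solution. If $\theta<1$, it has a solution and $W\preceq(1-\theta)^{-1}M^{-1}$.
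\end{lemma}

\begin{proof}
Let $M$ and $M'$ be solutions. Then $Q=M^{-1/2}M'M^{-1/2}$ satisfies $Q^{-1}=\av{zz^T/(1+z^TQz)}$. If $\mu$ is the largest eigenvalue of $Q$, with unit eigenvector $b$, then $1\ge\av{\mu(b^Tz)^2/(1+\mu t)}$. By \eqref{e_mu}, $\mu\le1$. Hence $M'\preceq M$, and equality follows by symmetry.

The map $\Psi(Q)=(\E[xx^T/(1+x^TQx/r)])^{-1}$ is continuous and monotone on positive semi-definite matrices, and $\Psi(0)=I$. Jensen's inequality for the probability weights $(b^Tx)^2$ gives $\Psi(\mu I)\preceq(1+\mu\theta)I$. The iterates of $\Psi$ from $0$ therefore increase to a fixed point $Q\preceq(1-\theta)^{-1}I$. Take $M=W^{-1/2}QW^{-1/2}$.
\end{proof}

Our oversampling condition is that \eqref{e_fix} has a solution with
\begin{equation}\label{e_Lambda}
W\preceq\Lambda M^{-1}
\end{equation}
for a constant $\Lambda\ge1$. By Lemma~\ref{l_exist}, it suffices that $\theta\le1-1/\Lambda$.

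\begin{lemma}[Moments of a whitened row]\label{l_mom}
Assume \eqref{e_Lambda}, and put $\gamma\equiv1/\Lambda$, $\nu\equiv\Lambda^2\kappa/r$ and $\tau\equiv\min\{1,\Lambda h\}$. Then $p<r$, $\nu\ge1/r$, $\|q\|^2\le\tau$ almost surely, and for unit vectors $b,b'$,
\[
\av{zz^T}\preceq\Lambda I,\quad \av{w^2zz^T}\succeq\gamma I,\quad \av{tw^2zz^T}\preceq(1-\gamma)I,\quad \av{(b^Tz)^2(b'^Tz)^2}\le\nu .
\]
\end{lemma}

\begin{proof}
Taking traces gives $p=\av{wt}<r$, and $\kappa\ge1$ gives $\nu\ge1/r$. We have $z=r^{-1/2}M^{1/2}W^{1/2}x$ with $\|M^{1/2}W^{1/2}\|^2\le\Lambda$. This yields the bound on $q$ and the first and last displayed bounds. Cauchy--Schwarz gives $1=\av{w(b^Tz)^2}^2\le\Lambda\av{w^2(b^Tz)^2}$. Finally, $tw^2=w-w^2$.
\end{proof}

We define the \emph{effective projector}
\[
\bar P\equiv XMX^TD=X(D^{1/2}X)^\dagger D^{1/2}.
\]
It is the oblique projector of the deterministic sketch $D^{1/2}$, and $\bar PX=X$.

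\begin{lemma}[Fluctuation matrix]\label{l_C}
The linear equation
\begin{equation}\label{e_C}
C=\av{w^2\left(\|(I-\bar P)^Ts\|^2+s^TXCX^Ts\right)MX^Tss^TXM}
\end{equation}
has a unique symmetric solution $C$, and $C\succeq0$.
\end{lemma}

\begin{proof}
Put $\bar B\equiv DU=\av{wsz^T}$, so that $\bar P=U\bar B^T$. In terms of $C_*\equiv M^{-1/2}CM^{-1/2}$ the equation reads
\begin{equation}\label{e_Cw}
C_*=\av{w^2\|s-\bar Bz\|^2zz^T}+\mathcal L(C_*),\qquad \mathcal L(Q)\equiv\av{w^2(z^TQz)zz^T}.
\end{equation}
The map $\mathcal L$ preserves the Loewner order, and $\|\mathcal L(Q)\|\le(1-\gamma)\|Q\|$ for symmetric $Q$ by Lemma~\ref{l_mom}. Sum the Neumann series.
\end{proof}

\section{Model- and Algorithm-Induced Uncertainties}\label{s_unc}

We first show that the sketch preserves rank with room to spare. We then compute the first two moments of the sketched projector and combine them with the model uncertainty. Throughout this section we assume \eqref{e_Lambda} and fix $a\ge6$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\Lambda$ and $a$. For matrices, $O(\cdot)$ refers to the operator norm.

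\subsection{Quantitative rank preservation}

\begin{theorem}[Rank preservation]\label{t_rank}
Let $\eta\equiv1/(32\Lambda^2)$. There is $c=c(\Lambda,a)>0$ such that if
\begin{equation}\label{e_H}
\kappa\log^6r\le c\,r\qquad\text{or}\qquad h\log r\le c,
\end{equation}
then $\sum_{i\le r-2}z_iz_i^T\succeq\eta I$ with probability at least $1-r^{-a}$.
\end{theorem}

\begin{proof}
Since $r\ge2$ and $h\ge\kappa/r\ge1/r$, a small $c$ forces $r$ to be large. If $h\log r\le c$, matrix Chernoff gives $\sum_{i\le r-2}x_ix_i^T/r\succeq I/4$ outside probability $pe^{-1/(16h)}\le r^{-a}$. This suffices because $W\succeq M^{-1}$.

Now assume the first condition in \eqref{e_H}, and put $L=\log r$. We reveal the rows one at a time and follow several inverses, each of which is nearly a martingale.

\emph{Step 1: Barriers.} For $0\le m\le r$ and $1\le\lambda\le1+\gamma/4$, let
\[
A_m(\lambda)=\sum_{i\le m}z_iz_i^T+\lambda^{-1}I-\frac mrF(\lambda),\qquad F(\lambda)=\av{\frac{zz^T}{1+\lambda t}}\preceq I .
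\]
By Lemma~\ref{l_mom},
\begin{equation}\label{e_mono}
-\partial_\lambda A_m(\lambda)\succeq\lambda^{-2}I-\av{tw^2zz^T}\succeq(\gamma/2)I .
\end{equation}
Let $J=\lceil c_1L\rceil$, where $c_1\ge1$ is chosen in Step 5. No implied constant will depend on $c_1$. Put
\[
\alpha=\frac{\gamma}{8(J+1)},\qquad d=\frac{\gamma\alpha}2,\qquad N=\frac2d,\qquad \lambda_j=1+\frac\gamma4-j\alpha\quad(1\le j\le J+1).
\]
Then $L\le N\lesssim c_1L$. Choosing $c$ after $c_1$, we can make $N^3\sqrt\nu$ as small as we wish. In particular $N^3\le\sqrt r$. Write $A_m^j=A_m(\lambda_j)$, and $G_m^j$ for its inverse. By \eqref{e_mono}, $A_m^{j+1}\succeq A_m^j+dI$.

Choose integers $0=m_0<m_1<\dots<m_J=r$ with gaps at most $2r/J$, and set $m_{J+1}=r$. Call $j$ \emph{active} at time $m$ if $m\le m_j$. The active indices always form an interval that contains $J$ and $J+1$. Define
\[
\Gamma_j(G)=\left\|\av{|q^T(G-\lambda_jI)q|\,zz^T}\right\|.
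\]
Call $m$ \emph{good} if $A_m^j\succeq I/N$ and $\Gamma_j(G_m^j)\le1/N$ for all active $j$. Time $0$ is good. Let $m_*$ be the first time that is not good, or $\infty$ if there is none.

\emph{Step 2: A bound at good times.} Let $j$ and $j+1$ be active at a good time, which we suppress. Since $dN=2$,
\begin{align*}
G^j-G^{j+1}&\succeq G^j-(A^j+dI)^{-1}\succeq \tfrac d3(G^j)^2,\\
G^j-G^{j+1}&\succeq(A^{j+1}-dI)^{-1}-G^{j+1}\succeq d(G^{j+1})^2 .
\end{align*}
On the other hand, $\av{q^T(G^j-G^{j+1})q\;zz^T}\preceq(\alpha\Lambda+2/N)I$, and $\alpha\Lambda+2/N\lesssim d$. Hence every active $j$ satisfies
\begin{equation}\label{e_ward}
\left\|\av{\|G^jq\|^2zz^T}\right\|\lesssim1 .
\end{equation}

\emph{Step 3: One update.} Let $m<r$ be good and $j$ active. Drop the index $j$ and write $G=G_m$. The matrix $\hat G=(A_m-F/r)^{-1}$ is positive definite, with $\|\hat G\|\le2N$ and $\hat G-G=\hat GFG/r=O(N^2/r)$. Thus $A_{m+1}$ is positive definite, and
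\[
G_{m+1}=\hat G-T_m,\qquad T_m=\frac{\hat Gz_{m+1}z_{m+1}^T\hat G}{1+z_{m+1}^T\hat Gz_{m+1}},\qquad 0\preceq T_m\preceq\hat G .
\]
Let $\E_m$ denote expectation given the first $m$ rows. Put $\hat g=z^T\hat Gz$ and $\hat\rho=q^T(\hat G-\lambda I)q$. Then
\[
\bar T_m\equiv\E_mT_m=\frac1r\hat G\av{\frac{zz^T}{1+\hat g}}\hat G=O(N^2/r),\qquad
\left|\frac1{1+\lambda t}-\frac1{1+\hat g}\right|\le\frac{|\hat\rho|}{1+\hat g}.
\]
With $\Theta_m=F-\av{zz^T/(1+\hat g)}$, it follows that
\begin{equation}\label{e_step}
G_{m+1}-G_m=\bar T_m-T_m+\frac1rG_m\Theta_mG_m+O\!\left(\frac{N^3}{r^2}\right),\quad
\|\Theta_m\|\le\Gamma(G_m)+O\!\left(\frac{N^2}r\right).
\end{equation}
The same scalar inequality and $\|\hat Gz\|^2\le2N\hat g$ give $\|\hat Gz\|^2/(1+\hat g)\le\|\hat Gq\|^2+2N|\hat\rho|$. By \eqref{e_ward} and the goodness of $m$,
\begin{equation}\label{e_T2}
\E_mT_m^2=\frac1r\hat G\av{\frac{\|\hat Gz\|^2}{(1+\hat g)^2}zz^T}\hat G=O(N^2/r).
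\end{equation}
For each $j$, define the martingale $Y_m=\sum_{k<\min\{m,m_*,m_j\}}(\bar T_k-T_k)$.

\emph{Step 4: Control of $\Gamma$.} Fix $j$. Let $\zeta=N^2\sqrt\nu$ and $\varphi(u)=(u^2+\zeta^2)^{1/2}$, so that $|\varphi'|\le1$ and $0\le\varphi''\le1/\zeta$. Consider
\[
\Phi_m=\av{\varphi(q^TY_mq)\,zz^T},\qquad \Phi_0\preceq\zeta\Lambda I .
\]
Before stopping, the increment $\Delta=\Phi_{m+1}-\Phi_m$ satisfies $-H\preceq\Delta\preceq H$, where $H=\av{q^T(T_m+\bar T_m)q\;zz^T}$. Since $T_m$ has rank at most one, the last bound in Lemma~\ref{l_mom} gives $\|H\|\le4N\nu$; the part involving $\bar T_m$ is handled by averaging. Also $\E_mH=O(N^2/r)$. Writing $\Delta=H^{1/2}QH^{1/2}$ with $Q$ symmetric and $\|Q\|\le1$ shows that $\Delta^2\preceq\|H\|H$. Therefore
\[
\|\Delta\|\lesssim N\nu,\qquad \|\E_m\Delta^2\|\lesssim N^3\nu/r .
\]
For fixed $q$ we have $\E_m(q^TT_mq)^2\le\E_m(q^T\hat Gz_{m+1})^4\le16\zeta^2/r$. Taylor's theorem then gives $\E_m\Delta\preceq(8\Lambda\zeta/r)I$. Apply matrix Freedman to the centered increments. Outside probability $r^{-a-1}$,
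\[
\max_m\|\Phi_m\|\lesssim\zeta+\sqrt{N^3\nu L}+N\nu L\lesssim\zeta .
\]
Now sum \eqref{e_step} from $G_0=\lambda I$, and use \eqref{e_ward} and $N^3/r\le\zeta$. For $m\le\min\{m_*,m_j\}$ this gives $\Gamma(G_m)\lesssim\zeta+r^{-1}\sum_{k<m}\Gamma(G_k)$. By Gronwall's inequality,
\begin{equation}\label{e_Gamma}
\Gamma_j(G_m^j)\lesssim\zeta\qquad\text{for }m\le\min\{m_*,m_j\}.
\end{equation}

\emph{Step 5: Control of the norm.} For $j\le J$, apply matrix Freedman to the increments of the $j$th martingale $Y$ between times $m_{j-1}$ and $m_j$. They are $\preceq\bar T_m$, and \eqref{e_T2} bounds their second moments. Outside probability $r^{-a-1}$,
\begin{equation}\label{e_epoch}
\max_{m_{j-1}\le m\le m_j}\lambda_{\max}(Y_m-Y_{m_{j-1}})\lesssim N\sqrt{L/J}+N^2L/r .
\end{equation}
Since $2J+1\le r$, the bounds \eqref{e_Gamma} and \eqref{e_epoch} hold for all $j$ with probability at least $1-r^{-a}$.

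On this event, suppose that $m_{j-1}<m_*\le m_j$ for some $j\le J$. Then $\|G^j_{m_{j-1}}\|\le N/2$. This is clear for $j=1$. For $j>1$ it holds because $j-1$ is active at the good time $m_{j-1}$, so that $A^j_{m_{j-1}}\succeq dI$. Combining \eqref{e_step}, \eqref{e_Gamma} and \eqref{e_epoch} gives
\[
\lambda_{\max}(G^j_{m_*})\le N/2+N\cdot O\big(c_1^{-1/2}+N^3\sqrt\nu\big)\le N
\]
for $c_1$ large and then $c$ small. As $A^j_{m_*}$ is positive definite by Step 3, we obtain $A^i_{m_*}\succeq I/N$ for all $i\ge j$, that is, for all active $i$. Moreover, \eqref{e_Gamma} gives $\Gamma_i(G^i_{m_*})\le1/N$, since $N\zeta=N^3\sqrt\nu$ is small. Thus $m_*$ is good, which is a contradiction.

All times are therefore good. Since $\lambda_{J+1}=1+\gamma/8$, inequality \eqref{e_mono} yields
\[
\sum_{i\le r-2}z_iz_i^T+\frac2rI=A_{r-2}(1)\succeq\frac{\gamma^2}{16}I=2\eta I .
\]
This proves the claim, because $r$ is large.
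\end{proof}

Theorem~\ref{t_rank} shows that a small value of $\kappa/r$ removes the need for logarithmic oversampling. The exponent $6$ cannot be lowered below $1$. To see this, sample uniformly from a one-way layout with $p$ groups of equal size. Then $\kappa=p$ and $\theta=h=p/r$. With $r=\lfloor\frac12p\log p\rfloor$, some group is missed with probability tending to one.

\subsection{Moments of the sketched projector}\label{s_loo}

Assume \eqref{e_H}, and define the scale and the accuracy parameter
\begin{equation}\label{e_eps}
K\equiv\left(\E\|S\|^4\right)^{1/2},\qquad \varepsilon\equiv\min\{1,h\}\sqrt{\kappa/r}+1/r .
\end{equation}
Multiplying $S$ by a constant leaves $z$, $P$, $\bar P$, $C$ and $KM$ unchanged. We therefore take $K=1$ in this subsection. Then $\av{ss^T}\preceq I$ and $\|\bar B\|\le1$. Every nonnegative function $f$ of $s$ satisfies
\begin{equation}\label{e_s4}
\av{\|s\|^4f}\le2\av{f}+2\sup f .
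\end{equation}
Indeed, the events that row $i$ is the only row with $\|s_i\|^4>2$ are disjoint. Markov's inequality for the other rows gives $1=\E\|S\|^4\ge\frac12\av{\|s\|^4\mathbf 1\{\|s\|^4>2\}}$, which implies \eqref{e_s4}.

For any sample of rows, stacked in a matrix $S'$, put $Z=S'U$ and
\[
\chi=\mathbf 1\{Z^TZ\succeq\eta I\},\qquad G=\chi\,(Z^TZ)^{\dagger},\qquad B=S'^TZG,\qquad \omega=1+\|S'\|^2 .
\]
Samples of at least $r-2$ rows have $\Pr[\chi=0]\le\delta\equiv r^{-6}$ by Theorem~\ref{t_rank}. For a fresh row $s$, let $g=z^TGz$ and $e=s-Bz$. We always have $\|G\|\le1/\eta$, $\|B\|^2\lesssim\omega$ and $\|Bz\|^2\le\omega g$. Together with \eqref{e_s4}, these give, for $v\in\R^n$ and unit $b\in\R^p$,
\begin{equation}\label{e_bds}
\|e\|^2\le2\|s\|^2+2\omega g,\qquad \av{(v^Te)^2}\lesssim\omega\|v\|^2,\qquad \av{\frac{(b^TGz)^2}{1+g}(1+\|s\|^4)}\lesssim1 .
\end{equation}
A subscript $+$ indicates that $s$ has been added to the sample. If $\chi=1$, the Sherman--Morrison formula gives
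\begin{equation}\label{e_upd}
G_+=G-\frac{Gzz^TG}{1+g},\qquad B_+=B+\frac{ez^TG}{1+g},\qquad s-B_+z=\frac e{1+g}.
\end{equation}

Unless stated otherwise, $G$ and $B$ now refer to the first $r-1$ rows, so that $G_+$ and $B_+$ refer to all $r$ rows. The definitions imply
\[
\sum_{i\le r}z_iz_i^TG_+=\chi_+I,\qquad \chi_+\sum_{i\le r}(s_i-B_+z_i)z_i^T=0 .
\]
Take expectations in these identities, and also in the second one multiplied on the left by $B_+^T$. By exchangeability, each sum may be replaced by $r$ times its last term. With \eqref{e_upd} we obtain, for unit vectors $b\in\R^p$ and $v\in\R^n$,
\begin{align}
\E\av{\frac{(b^Tz)(b^TGz)}{1+g}}&=1+O(1/r),\label{e_i1}\\
\E\av{\chi\frac{(b^Tz)(v^Te)}{1+g}}&=O(1/r),\label{e_i2}\\
\E\av{\frac{(b^Tz)(e^TBb)}{1+g}}+\E\av{\frac{(b^Tz)(b^TGz)\|e\|^2}{(1+g)^2}}&=O(1/r).\label{e_i3}
\end{align}
The errors come from the event $\chi=0$. Since $z^TG_+z\le1$, the last term of each sum is always $\lesssim(1+\|S\|^2)|b^Tz|$ in modulus. As $\chi$ is independent of the last row, Cauchy--Schwarz bounds the contribution of this event by $O(\sqrt{r\delta})$.

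\begin{lemma}[First moments]\label{l_first}
We have $\E G=I+O(\varepsilon)$ and $\E B=\bar B+O(\varepsilon)$. For almost every fixed $s$, the quantity $\rho\equiv q^T(G-I)q$ satisfies $\E\rho^2\lesssim\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $G^{(i)}$ be $G$ with row $i$ left out. Efron--Stein and \eqref{e_upd} give, for fixed $s$,
\begin{equation}\label{e_ES}
\Var(q^TGq)\le\sum_{i<r}\E(q^TG^{(i)}z_i)^4+O(r\delta)\lesssim\tau^2\nu+r\delta\lesssim\varepsilon^2 .
\end{equation}
Let $\bar G=\E G$ and $\bar g=z^T\bar Gz$. From $\chi\le(b^TGb)^{1/2}\|Zb\|$ we get $\bar G\succeq(1-\delta)^2\gamma I$. Hence $|(1+g)^{-1}-(1+\bar g)^{-1}|\lesssim|q^T(G-\bar G)q|$. Replacing $g$ by $\bar g$ in \eqref{e_i1} thus costs at most a constant times
\[
\av{(b^Tz)^2\Var(q^TGq)}^{1/2}\left(\E\av{(b^TGz)^2}\right)^{1/2}\lesssim\varepsilon .
\]
If $\bar Gb=\mu b$, it follows that $\av{\mu(b^Tz)^2/(1+\bar g)}=1+O(\varepsilon)$. Suppose that $\mu$ is the largest eigenvalue and $\mu\ge1$. Then $\bar g\le\mu t$ and $\mu\le1/\eta$, so \eqref{e_mu} bounds the left side below by $1+(\mu-1)\eta\gamma$. If $\mu$ is the smallest eigenvalue and $\mu\le1$, then \eqref{e_mu} bounds it above by $1-(1-\mu)\gamma$. Therefore $\bar G=I+O(\varepsilon)$, and \eqref{e_ES} gives $\E\rho^2\lesssim\varepsilon^2$.

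Consequently, for any function $f$ of the sample and the fresh row,
\begin{equation}\label{e_repl}
\left|\frac1{1+g}-w\right|=\frac{|\rho|}{1+g},\qquad \E\av{|\rho\,(b^Tz)f|}\lesssim\varepsilon\left(\E\av{f^2}\right)^{1/2}.
\end{equation}
By \eqref{e_bds} and \eqref{e_repl}, replacing $1/(1+g)$ by $w$ in \eqref{e_i2} costs $O(\varepsilon)$. Since $\chi\av{wez^T}=\chi\bar B-B$, the claim for $\E B$ follows.
\end{proof}

The second term of \eqref{e_i3} contains a product of two random factors. The next lemma separates them.

\begin{lemma}[Decorrelation]\label{l_cov}
For every unit vector $b$,
\[
\av{w^2|b^Tz|\,\left|\Cov(b^TGz,\|e\|^2)\right|}\lesssim\varepsilon,
\]
where the covariance is over the sample with $s$ fixed.
\end{lemma}

\begin{proof}
Write $f_1=b^TGz$ and $f_2=\|e\|^2$ as functions of the sample. For $i<r$, let $\mathcal S_i$ and $\tilde{\mathcal S}_i$ be samples of $r-2$ rows that share their first $i-1$ rows and are otherwise independent. Let $\Delta_1(s')$ be the change in $f_1$ when a row $s'$ is added to $\mathcal S_i$. Let $\Delta_2(s'')$ be the change in $f_2$ when a row $s''$ is added to $\tilde{\mathcal S}_i$. Orthogonality of the Doob martingale differences gives
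\[
\Cov(f_1,f_2)=\sum_{i<r}\E\,\Cov_{s'}\left(\Delta_1(s'),\Delta_2(s')\right).
\]
It thus suffices to prove $r\,\E\av{w^2|b^Tz|\,|\Delta_1(s')\Delta_2(s'')|}\lesssim\varepsilon$ in two cases: when $s''=s'$, and when $s''$ is an independent copy of $s'$.

We always have $|\Delta_1|\lesssim\|z\|$ and $|\Delta_2|\lesssim\|s\|^2+(\tilde\omega+\|s''\|^2)t$, where tildes refer to $\tilde{\mathcal S}_i$. The integrand is then $\lesssim\|s\|^2+\tilde\omega+\|s''\|^2$. Hence the event that one of the two samples has $\chi=0$ contributes $O(r^2\sqrt\delta)=O(1/r)$.

Otherwise, condition on both samples, and let $G$ refer to $\mathcal S_i$. By \eqref{e_upd},
\[
\Delta_1=-\frac{(b^TGz')(z^TGz')}{1+z'^TGz'},\qquad
\Delta_2=-(z^T\tilde Gz'')\,v^T(\tilde e+\tilde e''),\qquad v=\frac{s''-\tilde Bz''}{1+z''^T\tilde Gz''}.
\]
Here $\tilde e$ and $\tilde e''$ are the residuals of $s$ before and after $s''$ is added. By \eqref{e_bds}, $\|v\|^2\lesssim\tilde\omega+\|s''\|^2$, and so $\av{(v^T(\tilde e+\tilde e''))^2}\lesssim(\tilde\omega+\|s''\|^2)^2$. Using $w^2\le w$ and Cauchy--Schwarz over $s,s',s''$, we bound the conditional expectation by a constant times
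\[
\left(r\,\E_{s',s''}\av{(b^Tz)^2(q^TGz')^2(q^T\tilde Gz'')^2}\right)^{1/2}
\left(r\,\E_{s',s''}\frac{(b^TGz')^2(\tilde\omega+\|s''\|^2)^2}{1+z'^TGz'}\right)^{1/2}.
\]
In both cases the first factor is $\lesssim\tau\sqrt\nu$, by the fourth-moment bound applied to $z'$ and $z''$. The second factor is $\lesssim\tilde\omega$, by \eqref{e_bds} and $\E\|s''\|^4\le1$. Finally, $\E\tilde\omega\le2$.
\end{proof}

\begin{lemma}[Moments for the full sketch]\label{l_second}
We have $\E B_+=\bar B+O(\varepsilon)$ and $\E[B_+^TB_+]=\bar B^T\bar B+C_*+O(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $Q=\E[B^TB]-\bar B^T\bar B$. We evaluate the two terms of \eqref{e_i3}. Since $\E\av{(e^TBb)^2}\lesssim\E\omega^2\lesssim1$, Lemma~\ref{l_first} and \eqref{e_repl} show that the first term equals
\[
\E\left[(\bar Bb-Bb)^TBb\right]+O(\varepsilon)=-b^TQb+O(\varepsilon).
\]
For the second term, \eqref{e_bds} and \eqref{e_repl} give
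\[
\|e\|^2\left|(1+g)^{-2}-w^2\right|\le4|\rho|\left(\frac{\|s\|^2}{1+g}+\omega\right).
\]
By the same two displays, replacing $(1+g)^{-2}$ by $w^2$ costs $O(\varepsilon)$. Lemma~\ref{l_cov} now yields
\[
b^TQb=\av{w^2(b^Tz)\,(b^T\E[G]z)\,\E\|e\|^2}+O(\varepsilon).
\]
For fixed $s$, Lemma~\ref{l_first} gives
\[
\E\|e\|^2=\|s-\bar Bz\|^2+z^TQz+O(\varepsilon\|s\|\|z\|),\qquad w\,\E\|e\|^2\lesssim1+\|s\|^2 .
\]
Substitute this and $\E G=I+O(\varepsilon)$. The resulting errors are $O(\varepsilon)$ by Cauchy--Schwarz and \eqref{e_s4} with $f=w(b^Tz)^2\le1$. As $b$ is arbitrary, $Q$ satisfies \eqref{e_Cw} up to $O(\varepsilon)$. Since $\mathcal L$ contracts by the factor $1-\gamma$, we conclude that $Q=C_*+O(\varepsilon)$.

It remains to add the last row. By \eqref{e_upd}, \eqref{e_bds} and Cauchy--Schwarz, for unit $b$ and $v$,
\begin{align*}
v^T\E[B_+-B]b&=\frac1r\E\av{\frac{(v^Te)(b^TGz)}{1+g}}+O(\sqrt\delta)=O(1/r),\\
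\E\|B_+b\|^2-\E\|Bb\|^2&=\frac1r\E\av{\frac{2(e^TBb)(b^TGz)}{1+g}+\frac{\|e\|^2(b^TGz)^2}{(1+g)^2}}+O(\sqrt\delta)=O(1/r).\qedhere
\end{align*}
\end{proof}

\subsection{Total expectation and variance}

We can now evaluate the terms of Theorem~\ref{t_ci}. Define the event
\[
\Ev\equiv\left\{(SX)^TSX\succeq\eta M^{-1}\right\},\qquad \eta=1/(32\Lambda^2).
\]

\begin{theorem}[Explicit total uncertainty]\label{t_main}
For $\Lambda\ge1$ and $a\ge6$ there are $c,c'>0$, depending only on $\Lambda$ and $a$, with the following property. Let $X$ be any design of rank $p$, and let $S$ have independent and identically distributed rows as in Section~\ref{s_ex}. Assume \eqref{e_Lambda}, which holds if $\theta\le1-1/\Lambda$, and assume \eqref{e_H}. Let $K$ and $\varepsilon$ be as in \eqref{e_eps}.
\begin{enumerate}
\item We have $\Pr[\Ev]\ge1-r^{-a}$. Without any conditioning,
\[
\|\E[\tilde\beta]-\beta_0\|\le r^{-a}\|\beta_0\|,\qquad \|\Var[P_0\beta_0]\|\le r^{-a}\|\beta_0\|^2 .
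\]
\item The mean of the sketched projector satisfies
\[
\left\|M^{-1/2}X^\dagger\left(\E[P\mid\Ev]-\bar P\right)\right\|\le c'\varepsilon\sqrt K .
\]
\item We have $\E[\tilde\beta\mid\Ev]=\beta_0$ and
\[
\Var[\tilde\beta\mid\Ev]=\Var[\hat\beta]+\sigma^2X^\dagger\left(\bar P\bar P^T-P_x\right)(X^\dagger)^T+\sigma^2C+\sigma^2R,
\]
where $C$ solves \eqref{e_C} and $-c'\varepsilon KM\preceq R\preceq c'\varepsilon KM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t_rank} gives the probability bound. On $\Ev$ we have $P_0=I$, and $\|I-P_0\|\le1$ always. Since $\Var[P_0\beta_0]=\Var[(I-P_0)\beta_0]$, the first part follows from Theorem~\ref{t_ci}.

For the other parts, rescale so that $K=1$. On $\Ev$ we have $X^\dagger P=M^{1/2}B_+^T$ and $\tilde\beta=\beta_0+M^{1/2}B_+^T\xi$, while $B_+=0$ off $\Ev$. Thus
\[
X^\dagger\E[P\mid\Ev]=\frac{M^{1/2}\E[B_+]^T}{\Pr[\Ev]},\qquad
\Var[\tilde\beta\mid\Ev]=\sigma^2\frac{M^{1/2}\E[B_+^TB_+]M^{1/2}}{\Pr[\Ev]} .
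\]
Both moments of $B_+$ are $O(1)$, so division by $\Pr[\Ev]$ changes them by $O(r^{-a})$. Apply Lemma~\ref{l_second}, together with $X^\dagger\bar P=M^{1/2}\bar B^T$ and $\Var[\hat\beta]=\sigma^2X^\dagger P_x(X^\dagger)^T$.
\end{proof}

The remainder is measured against $KM$, which is the scale of the variance itself when $S$ is well conditioned. Indeed, on $\Ev$ the matrix $\sigma^{-2}\Var[\tilde\beta\mid S]$ lies between two multiples of $((SX)^TSX)^{-1}$, given by the extreme nonzero eigenvalues of $S^TS$.

Theorem~\ref{t_main} adds to Theorem~\ref{t_ci} and to later work in three ways.
\begin{enumerate}
\item It splits the excess variance into two positive semi-definite parts that are determined by the law of a single row. The term $\bar P\bar P^T-P_x=(\bar P-P_x)(\bar P-P_x)^T$ is a systematic tilt of the projector. The term $C$ is the fluctuation about it.
\item It applies to every design at constant oversampling. By Section~\ref{s_ex}, any fixed ratio $r/p>1$ suffices, for large $r$, for independent entries with bounded fourth moment, and $\varepsilon=O(r^{-1/2})$. It also suffices for sparse projections with $k$ a large multiple of $\log^6r$, and $\varepsilon=O(k^{-1/2}+r^{-1/2})$. Tensor products of fixed order $k$ are covered once $r\ge2\cdot3^kp$.
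\item It holds in the Loewner order, so it gives the variance of every linear combination of the coefficients.
\end{enumerate}

\section{Total Excess Predictive Risk}\label{s_risk}

For leverage score sampling, the formula for the predictive risk has a closed form.

\begin{corollary}[Leverage score sampling]\label{c_lev}
Sample with replacement with $\pi_i=\ell_i/p>0$. If $p/r\le1-1/\Lambda$ and \eqref{e_H} holds, then
\[
\E\left[\|X(\tilde\beta-\beta_0)\|^2\mid\Ev\right]=\sigma^2p+\sigma^2\frac{p(n-p)}{r-p}+O(\sigma^2pK\varepsilon),\qquad \varepsilon=\frac pr\sqrt{\frac\kappa r}+\frac1r .
\]
\end{corollary}

\begin{proof}
Here $\av{ss^T}=I$ and $s^TP_xs=p/r$, so $\theta=h=p/r$. Equation \eqref{e_fix} is solved by $w=1-p/r$, $D=wI$ and $M=(wX^TX)^{-1}$. Hence $\bar P=P_x$. By \eqref{e_C}, the number $u=\trace(XCX^T)$ satisfies $u=(p/r)(n-p+u)$. Solve for $u$, multiply the variance in Theorem~\ref{t_main} by $X^TX$, and take the trace.
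\end{proof}

When rank is preserved, the excess predictive risk is $\sigma^2$ times the mean of $\|P-P_x\|_F^2$. For leverage score sampling, \cite[Theorem 3.1 and Remark 3.2]{NGDL} gives this mean, conditional on an event of high probability, as
\[
\frac{p(n-p)}r\left(1+O\left(\frac{\log n}{\log\log n}\sqrt{\frac pr}\right)\right),
\]
provided that $r$ is at least of order $p\log n$ and the nonzero row norms of $X$ are not too small.

To compare, suppose that $r\le n$, $p\le n/2$ and $\min_i\pi_i$ is of order $1/n$. Bernstein's inequality for the sampling counts then gives $K=O((n/r)\log n)$. Since $\kappa\le p$, the relative error in Corollary~\ref{c_lev} is $O(((p/r)^{3/2}+1/r)\log n)$, whatever the angles between the rows of $X$. The exponent of $p/r$ thus improves from $1/2$ to $3/2$. If $\kappa\log^6r\le cr$, the corollary also holds at bounded $r/p$, where the leading term $p(n-p)/r$ is off by a constant factor. The bound of \cite{NGDL} can be the better one when some $\pi_i$ is much smaller than $1/n$, because $K$ is then large.

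\section{Sketching Diagnostics}\label{s_diag}

Chi and Ipsen propose checking whether $P_0=I$. This certifies unbiasedness, but it does not control the variance. Consequently, $\Ev$ cannot be replaced by plain rank preservation in Theorem~\ref{t_main}.

To see this, let $p=1$ and $X=(1,1+u,0,\dots,0)^T$ with $0<u<1$. Let $S$ have independent uniform entries $\pm r^{-1/2}$. Then $\kappa\le3$ and $\theta\le3/r$, so the hypotheses of Theorem~\ref{t_main} hold for large $r$, uniformly in $u$. No entry of $SX$ vanishes, so $P_0=I$ always. With probability $2^{-r}$ the first two columns of $S$ are opposite, and then the first entry of $(SX)^\dagger S$ is $-1/u$. Therefore
\[
\Var[\tilde\beta]\ge\sigma^22^{-r}u^{-2},
\]
which is unbounded as $u\to0$, while $\Var[\tilde\beta\mid\Ev]\preceq\sigma^2KM/(\eta\Pr[\Ev])$ stays bounded.

The smallest eigenvalue of the $p\times p$ matrix $M^{1/2}(SX)^TSXM^{1/2}$ is a diagnostic that detects such sketches. Redrawing $S$ whenever this eigenvalue is below $\eta$ gives an estimator whose unconditional variance is the one in Theorem~\ref{t_main}. A redraw is needed with probability at most $r^{-a}$.

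\section{Discussion}

For sketches with independent and identically distributed rows, the random projectors in the theorem of Chi and Ipsen can be replaced by deterministic quantities. One nonlinear equation determines the mean of the oblique projector, and one linear equation determines its fluctuations. The accuracy is governed by the kurtosis of the sketched rows divided by their number.

Unlike Theorem~\ref{t_ci}, our result does not cover sketches with dependent rows, such as subsampled randomized Hadamard transforms. We have not optimized the dependence of the constants on $\Lambda$. The best exponent of the logarithm in the first condition of \eqref{e_H} lies between $1$ and $6$, and we leave its value open.

\end{document}
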